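\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\onet}{\mathcal{O}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\HB}{\hfill$\Box$}

\title{Weak Acyclicity of Social Network Games is PSPACE-Complete,\\
Even with Three Products and Two Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Simon proved that it is co-NP hard to decide whether a social
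network game with obligatory product selection is weakly acyclic, that is,
whether a Nash equilibrium can be reached from every joint strategy by
profitable deviations. We prove that this problem is PSPACE-complete. The
lower bound holds for networks that simultaneously have three products, at
most two neighbours per node, equal weights, equal thresholds, and a
strongly connected underlying graph of bounded bandwidth.

With equal thresholds neither the number of products nor the number of
neighbours can be lowered, since all games then become weakly acyclic. The
construction also gives weakly acyclic games in which, from some joint
strategy, every way to a Nash equilibrium is exponentially long. The
PSPACE-completeness carries over to coordination games on unweighted
directed graphs and to social network games with optional product selection.
\end{abstract}

\section{Introduction}

When people choose among competing products they tend to follow their
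friends, and to reconsider when their friends change their minds. Apt and
Markakis \cite{AM11} described such situations by weighted directed graphs
in which every node has its own set of available products. Strategic games
over these networks were introduced by Simon and Apt, first with the option
of choosing no product \cite{SA15}, and then with obligatory product
selection \cite{AS13}. The latter games are the subject of this paper.

A basic question about such a game is whether the players can settle down on
their own. The game is \emph{weakly acyclic} \cite{You93,Mil96} if from every
joint strategy some sequence of profitable unilateral deviations leads to a
Nash equilibrium. Equivalently, deviations chosen uniformly at random lead to
an equilibrium with probability one, wherever the play starts. In
\cite[Section~4]{AS13} it is shown that recognizing weakly acyclic games is
co-NP hard, also for networks without source nodes. The reduction is from
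PARTITION. It uses five products, nodes with arbitrarily many neighbours, and
weights and thresholds that encode large numbers. For optional product
selection the same lower bound is given in \cite[Theorem~33]{SA15}.

Essentially the same games were later studied by Apt, Simon and Wojtczak
\cite{ASW22} as \emph{coordination games on weighted directed graphs}. They
proved that the existence of a Nash equilibrium is NP-complete even without
weights and individual preferences. They also found improvement paths of
polynomial length for several classes, including games with two products,
games on acyclic graphs, and games on simple cycles without individual
preferences. As far as we know, the co-NP lower bound for weak acyclicity has
not been improved.

We determine the complexity of the problem: it is PSPACE-complete
(Theorem~\ref{thm:main}). Hardness needs only three products, at most two
neighbours per node, equal weights and equal thresholds. In such a network
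the behaviour of a player is described by a single rule:
\begin{quote}
a player who agrees with none of his neighbours may copy one of them, if the
product is available to him.
\end{quote}
In addition, the underlying graphs in our reduction are strongly connected
and have bounded bandwidth, and all the games have a Nash equilibrium. So the
difficulty lies entirely in reaching an equilibrium. Together with the
positive results of \cite{ASW22}, this classifies the networks with
product-independent thresholds by the number of products and of neighbours
(Theorem~\ref{thm:class}). We also obtain weakly acyclic games whose shortest
improvement paths are exponentially long (Theorem~\ref{thm:long}), and
PSPACE-completeness in the models of \cite{SA15} and \cite{ASW22}
(Corollary~\ref{cor:other}).

PSPACE-completeness is known for the dynamics of other succinctly represented
games. Fabrikant and Papadimitriou \cite{FP08} proved it for questions about
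sink equilibria of graphical games, and Mirrokni and Skopalik \cite{MS09} for
weak acyclicity in several further classes. These classes are not contained
in the one considered here, so their lower bounds do not apply. Closer to our
setting, Chistikov, Lisowski, Paterson and Turrini \cite{CLPT20} proved that
convergence of majority dynamics with two opinions on directed graphs is
PSPACE-complete. Their agents update simultaneously. This is essential, since
with two opinions and one update at a time a stable state can always be
reached.

Our proof borrows several ideas. As in these three papers, the dynamics
simulates a space-bounded machine. An oscillating component that is switched
off by the rest of the network appears in \cite{AS13,CLPT20,GK24}. Bounded
bandwidth is obtained, as in reconfiguration problems \cite{Wro18}, by laying
the construction out along the tape. From asynchronous circuit design we take
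the Muller C-element \cite{MB59} and the ring of three stages that are
evaluated and reset in turn, see \cite{SF01}. What has to be added is a way
to build these components from the above rule alone, so that no order of
deviations produces a false acceptance, while from every joint strategy some
order of deviations restarts the computation.

\section{Preliminaries}

\subsection{Strategic games}

In a \bfe{strategic game} each player $i$ has a finite non-empty set of
strategies and a payoff function $p_i$, defined on the \bfe{joint strategies}
$s$, which specify a strategy $s_i$ for every player. A \bfe{profitable
deviation}, or a \bfe{move}, of player $i$ is a change of $s_i$ alone that
strictly increases $p_i$. A joint strategy in which nobody can move is a
\bfe{Nash equilibrium}. An \bfe{improvement path} is a sequence of
consecutive moves that is infinite or ends in a Nash equilibrium. The game is
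\bfe{weakly acyclic} if a finite improvement path starts at each joint
strategy.

\subsection{Social networks}

Following \cite{AM11}, a \bfe{network} is a tuple
$\snet=(G,\products,P,\theta)$. Here $G$ is a directed graph without
self-loops on a finite set $V$ of nodes, with a weight $w_{ji}\in[0,1]$ on
each edge $(j,i)$. If $(j,i)$ is an edge, then $j$ is a \bfe{neighbour} of
$i$. We write $N(i)$ for the set of neighbours of $i$ and require
$\sum_{j\in N(i)}w_{ji}\le1$. A node without neighbours is a \bfe{source
node}. Further, $\products$ is a finite set of \bfe{products}, each node $i$
has a non-empty product set $P(i)\subseteq\products$, and
$\theta(i,t)\in(0,1]$ is the \bfe{threshold} of $i$ for $t\in P(i)$. In
decision problems all numbers are rational and are written in binary.

A graph has \bfe{bandwidth} at most $B$ if its nodes can be numbered
$1,\dots,|V|$ so that the numbers at the two ends of each edge differ by at
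most $B$. We call a network \bfe{plain} if
\begin{itemize}
\item there are three products, denoted by $a$, $b$ and $c$,
\item each node has one or two neighbours,
\item all weights and all thresholds equal $\frac12$.
\end{itemize}

\subsection{Social network games}

The game $\game(\snet)$ of \cite{AS13} is played by the nodes of $\snet$. The
strategy set of $i$ is $P(i)$. A source node receives a constant payoff
$c_0>0$, and any other node receives
\[
p_i(s):=\sum_{j\in N(i),\ s_j=s_i}w_{ji}\;-\;\theta(i,s_i).
\]

\begin{property}\label{pr:rule}
In a plain network node $i$ can move to a product $t\in P(i)$ iff no
neighbour of $i$ plays $s_i$ and some neighbour of $i$ plays $t$.
\end{property}
\begin{proof}
The switch is profitable iff more neighbours play $t$ than $s_i$, and there
are at most two neighbours.
\end{proof}

In particular each move in a plain network is to a best response. So our
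results on plain networks also hold when only best responses are allowed.

\subsection{Cellular automata}

An \bfe{automaton} consists of a finite alphabet $\Gamma$, a symbol
$\top\in\Gamma$ and a local rule
$\delta:(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})\to\Gamma$,
where $\#\notin\Gamma$. An input $x\in\Gamma^n$, $n\ge1$, determines the
configurations $x^0:=x$ and
\[
x^{m+1}_i:=\delta(x^m_{i-1},x^m_i,x^m_{i+1})\qquad(1\le i\le n),
\]
where $x^m_0=x^m_{n+1}=\#$. The input is \bfe{accepted} if $x^m_1=\top$ for
some $m$. The least such $m$ is its \bfe{acceptance time}.

There is a fixed automaton whose set of accepted inputs is PSPACE-hard.
Indeed, take a deterministic one-tape Turing machine that decides a
PSPACE-complete language in polynomial space (see \cite{Pap94}) and accepts
by writing $\top$ in the first cell. Store its state in the scanned cell and
pad the input with blanks up to the space bound.

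\section{Components of plain networks}

In this section we construct the components used in the reduction.

\subsection{Gates and C-elements}

A \bfe{literal} is a node with exactly two products, together with an
ordering $(\alpha,\beta)$ of them, called its \bfe{kind}. The literal is
\bfe{false} when the node plays $\alpha$ and \bfe{true} when it plays
$\beta$. It \bfe{rises} when it turns true and \bfe{falls} when it turns
false. Its negation is the same node with the kind $(\beta,\alpha)$. We
introduce nodes with two products as literals, and a node is called true or
false according to the literal that introduced it. The six kinds are arranged
in a hexagon, with indices taken modulo $6$:
\[
\kappa_0=(a,b),\quad \kappa_1=(a,c),\quad \kappa_2=(b,c),\quad
\kappa_3=(b,a),\quad \kappa_4=(c,a),\quad \kappa_5=(c,b).
\]
Negation turns $\kappa_j$ into $\kappa_{j+3}$. If $\kappa_j=(\alpha,\beta)$
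and $\gamma$ is the third product, then $\kappa_{j-1}$ and $\kappa_{j+1}$ are
$(\alpha,\gamma)$ and $(\gamma,\beta)$, in some order.

Let $y$ be a literal of kind $(\alpha,\beta)$ with two neighbours. We call
$y$
\begin{itemize}
\item a \bfe{gate} if its neighbours are a literal of kind $(\alpha,\beta)$,
the \bfe{main input}, and a literal of kind $(\alpha,\gamma)$, the \bfe{side
input},
\item a \bfe{C-element} if its neighbours are literals of kinds
$(\alpha,\gamma)$ and $(\gamma,\beta)$, its \bfe{inputs}. One of them, of our
choice, is designated as the main input.
\end{itemize}

\begin{property}\label{pr:gates}
\mbox{}
\begin{enumerate}[(i)]
\item A false gate can rise iff both its inputs are true. A true gate can
fall iff its main input is false.
\item A false C-element can rise iff both its inputs are true. A true
C-element can fall iff both its inputs are false.
\end{enumerate}
\end{property}
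\begin{proof}
We apply Property~\ref{pr:rule}. (i) No neighbour plays $\alpha$ iff both
inputs are true, and then the main input plays $\beta$. No neighbour plays
$\beta$ iff the main input is false, and then it plays $\alpha$. (ii) Some
neighbour plays $\alpha$ iff the input of kind $(\alpha,\gamma)$ is false.
Some neighbour plays $\beta$ iff the input of kind $(\gamma,\beta)$ is true.
\end{proof}

We call a gate or a C-element \bfe{pending} if its truth value differs from
that of its main input. Only a pending one can move.

\begin{example}\label{ex:osc}
Let $z$ be a literal of kind $(c,b)$. The \bfe{oscillator} controlled by $z$
consists of C-elements $o_1,\dots,o_9$, where $o_i$ has kind $\kappa_i$, and
a gate $g$ of kind $\kappa_3$. Their inputs are as follows.
\[
\begin{array}{l|cccccccccc}
\text{node}&o_1&o_2&o_3&o_4&o_5&o_6&o_7&o_8&o_9&g\\\hline
\text{main input}&\neg g&o_1&o_2&o_3&o_4&o_5&o_6&o_7&o_8&o_9\\
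\text{other input}&\neg o_5&\neg o_6&\neg o_7&\neg o_8&\neg o_9&o_1&o_2&o_3&o_4&\neg z
\end{array}
\]
The inputs of $o_i$ have kinds $\kappa_{i-1}$ and $\kappa_{i+1}$, and those
of $g$ have kinds $(b,a)$ and $(b,c)$, as required.

Suppose that all ten nodes are initially false and that $z$ stays false. By
Property~\ref{pr:gates} the nodes can rise in the order $o_1,\dots,o_9,g$,
then fall in the same order, and so on. At each point of this sequence only
one of them is pending, so no other order is possible. Hence at every moment
some node of the oscillator can move. \HB
\end{example}

\subsection{Tests}

It is convenient to suppose for a while that some nodes can be set at will.
An \bfe{open network} is defined like a plain network, except that some nodes
with two products, called \bfe{free}, have no neighbours. A \bfe{run} is a
sequence of joint strategies in which each step is either a move of a
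non-free node or an arbitrary switch of a free node. Properties~\ref{pr:rule}
and~\ref{pr:gates} apply to the non-free nodes. In
Subsection~\ref{sub:close} the free nodes will be driven by the oscillator.

A \bfe{repeater} is a C-element whose input other than the main one is a free
node used for nothing else. After setting this free node, a pending repeater
can always be moved. So a repeater follows its main input with an arbitrary
delay, and its kind is either of the two kinds adjacent to that of its main
input.

A \bfe{chain from} a literal $\ell$ \bfe{through} literals
$\ell_1,\dots,\ell_k$ is a sequence of new gates and repeaters such that
\begin{itemize}
\item the main input of the first node is $\ell$, and that of every other
node is its predecessor,
\item there are $k$ gates, and their side inputs are $\ell_1,\dots,\ell_k$,
in this order.
\end{itemize}
The kind of each gate is determined by its side input. Any two kinds are at
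distance at most three on the hexagon. So such a chain always exists, with at
most three repeaters before each gate, and at most three further repeaters
give the last node any prescribed kind.

For $k\ge1$ the \bfe{test} $\test{\ell_1,\dots,\ell_k}$ is such a chain from
a new free literal, whose kind is chosen so that the chain begins with a
gate. We call $\ell_1$ the \bfe{key} of the test and the last node its
\bfe{output}. The name of a test also denotes its output. The \bfe{nodes of
the test} are its gates and repeaters; free nodes are not counted. A test is
\bfe{clear} if all its nodes are false.

\begin{property}\label{pr:test}
\mbox{}
\begin{enumerate}[(i)]
\item If in a run the test $\test{\ell_1,\dots,\ell_k}$ is clear at some
moment and its output is true at a later moment, then
$\ell_1,\dots,\ell_k$ are true at some moments in between, in this order.
\item From any joint strategy a test can be made clear by changing only its
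nodes and free nodes.
\item The nodes of a clear test can be raised one after another, changing
otherwise only free nodes, provided that $\ell_i$ is true when the turn of
the $i$th gate comes. We call this \bfe{firing} the test.
\end{enumerate}
\end{property}
\begin{proof}
For (i), go backwards along the chain. A node can rise only after its
predecessor has risen, and a gate can rise only while its side input is true.
For (ii), make the initial free literal false and lower the true nodes in the
order of the chain. For (iii), make this literal true and use
Property~\ref{pr:gates}.
\end{proof}

\subsection{Disjunctions}

Tests express conjunctions. To express a disjunction we use nodes with three
products. Given literals $E,\ell_1,\ell_2$, the \bfe{disjunction} of $\ell_1$
and $\ell_2$ with key $E$ consists of the following parts, shown in
Figure~\ref{fig:or}:
\begin{itemize}
\item the tests $h_1=\test{\ell_1}$ and $h_2=\test{\ell_2}$, with outputs of
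kind $(c,b)$,
\item for $i=1,2$, a node $u_i$ with the product set $\{a,b,c\}$, whose
neighbours are $h_i$ and a new free node $f_i$ with the product set
$\{a,c\}$,
\item a literal $v$ of kind $(a,b)$, whose neighbours are $u_1$ and $u_2$,
\item the test $\test{E,v,\neg v,v}$, whose output is the output of the
disjunction.
\end{itemize}

\begin{figure}[ht]
\centering
$
\xymatrix@R=16pt@C=24pt{
h_1\ \{b,c\}\ar[r]& u_1\ \{a,b,c\}\ar[r]& v\ \{a,b\}\ar[d]&
u_2\ \{a,b,c\}\ar[l]& h_2\ \{b,c\}\ar[l]\\
& f_1\ \{a,c\}\ar[u]& {\test{E,v,\neg v,v}} & f_2\ \{a,c\}\ar[u]&
}
$
\caption{\label{fig:or}A disjunction, with the product sets of its nodes}
\end{figure}

We call $u_1$, $u_2$ and $v$ the \bfe{inner nodes}. They will never be reset,
so $v$ may become true because of a product left over from an earlier use.
This is why the last test asks $v$ to be true twice.

\begin{lemma}\label{lem:or}
Suppose that at some moment the three tests of a disjunction are clear. The
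inner nodes may play arbitrary products.
\begin{enumerate}[(i)]
\item If the output is true at a later moment of a run, then $\ell_1$ or
$\ell_2$ is true at some moment in between.
\item If $E$ and at least one of $\ell_1,\ell_2$ are true, then the output
can be made true by changing only nodes of the disjunction and free nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\ell_1$ and $\ell_2$ stay false in this interval. Then
$h_1$ and $h_2$ play $c$ throughout. So no neighbour of $u_i$ plays $b$, and
$u_i$ cannot move to $b$. By Property~\ref{pr:test}(i), $v$ falls and later
rises within the interval. When $v$ falls it leaves the product $b$, so at
that moment neither $u_1$ nor $u_2$ plays $b$. Then neither plays $b$ in the
rest of the interval, and $v$ cannot rise. This is a contradiction.

(ii) By symmetry assume that $\ell_1$ is true. Set $f_2$ to $c$. Both
neighbours of $u_2$ now play $c$, so we can move $u_2$ to $c$ if it is not
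there already. It stays there from now on. Consider two procedures.

\emph{Up.} Fire $h_1$, so that it plays $b$. If $u_1$ does not play $b$, set
$f_1$ to the product in $\{a,c\}$ that $u_1$ does not play, and move $u_1$ to
$b$. The neighbours of $v$ now play $b$ and $c$. Raise $v$ if it is false.

\emph{Down} (applied after Up). Clear $h_1$, so that it plays $c$. Set $f_1$
to $a$ and move $u_1$ from $b$ to $a$. The neighbours of $v$ now play $a$ and
$c$. Lower $v$.

All these moves are allowed by Property~\ref{pr:rule}. While performing Up,
Down and Up again we can fire $\test{E,v,\neg v,v}$.
\end{proof}

\section{Weakly acyclic games}\label{sec:wa}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following problems are PSPACE-complete:
\begin{enumerate}[(i)]
\item given a network $\snet$, decide whether $\game(\snet)$ is weakly
acyclic,
\item given a network $\snet$ and a joint strategy $s$, decide whether a
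finite improvement path of $\game(\snet)$ starts at $s$.
\end{enumerate}
For some constant $B$ both problems remain PSPACE-hard for plain networks
whose underlying graph is strongly connected and has bandwidth at most $B$,
and whose game has a Nash equilibrium.
\end{theorem}

Fix an automaton and an input $x\in\Gamma^n$. We first construct an open
network $\onet_x$ that simulates the automaton on $x$ and analyze its runs.
Then we turn it into a plain network $\snet_x$.

\subsection{The open network}

The network $\onet_x$ consists of three identical \bfe{stages}, numbered by
$j\in\mathbb{Z}_3$, and a \bfe{clock}. The stages work in turn. In its turn a
stage may \emph{restart}, that is, produce $x$, or \emph{continue}, that is,
produce the successor of the configuration held by the previous stage. The
clock forces each stage to be cleared between two of its turns.

\paragraph{The stages.}
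We describe stage $j$. We omit the superscript $j$ where possible and mark
the literals of stage $j-1$ by a prime. The stage uses two literals of the
clock, $F=F^j$ of kind $\kappa_1$ and $L=L^j$ of kind $\kappa_0$. It has a
gate $e$ with main input $L$ and side input $F$, and the tests
\[
E_0=\test{\neg F},\qquad R_0=\test{\neg F,\ e},\qquad
K_0=\test{\neg F,\ \neg e,\ L}.
\]
The test $R_0$ stands for the decision to restart and $K_0$ for the decision
to continue. Next, for $i=1,\dots,n$ in turn, we add the following parts.
\begin{itemize}
\item The tests $E_i=\test{E_{i-1}}$, $R_i=\test{R_{i-1}}$,
$K_i=\test{K_{i-1}}$ and $D_i=\test{R_i,K_i}$.

\item For each triple $\tau=(\tau_{i-1},\tau_i,\tau_{i+1})$ whose entries at
positions $0$ and $n+1$, if any, are $\#$ and whose other entries lie in
$\Gamma$, the test
\[
T_{i,\tau}=\test{K_i,\ X'_{i-1,\tau_{i-1}},\ X'_{i,\tau_i},\
X'_{i+1,\tau_{i+1}}}.
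\]
The entries that refer to positions $0$ and $n+1$ are left out.

\item For each $\sigma\in\Gamma$, a literal $X_{i,\sigma}$, which expresses
that cell $i$ holds $\sigma$. Form the list that consists of $D_i$, of $R_i$
if $\sigma=x_i$, and of all $T_{i,\tau}$ with $\delta(\tau)=\sigma$. As long
as the list has more than one member, replace its first two members by the
output of a new disjunction of them, with key $E_i$. The remaining member is
$X_{i,\sigma}$.
\end{itemize}
The test $D_i$ is a dummy that keeps the lists non-empty. Apart from the
tests $h_1,h_2$ inside the disjunctions, all tests have outputs of kind
$\kappa_0$. So the kinds of the primed literals are known in advance and the
definition is not circular. We put $A:=X^0_{1,\top}$.

List the nodes of all tests of the stage, including those inside the
disjunctions, as $y_1,\dots,y_M$. The tests are taken in the order of their
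introduction, and the nodes of each test in the order of its chain. The key
of each test is $\neg F$ or the output of an earlier test of the same stage.
Therefore
\begin{equation}\label{eq:order}
\text{for each $l$, a fixed one of the literals }\neg F,y_1,\dots,y_{l-1}
\text{ must be true for $y_l$ to rise.}
\end{equation}

\paragraph{The clock.}
For each $j$ the clock contains two chains.
\begin{itemize}
\item The \bfe{checking chain} of stage $j$ goes from $F^j$ through
$\neg y_1,\dots,\neg y_M$. After its last gate, at most three repeaters lead
to the kind $\kappa_0$. They are followed by $6n$ repeaters whose kinds go
$n$ times round the hexagon, and the last of these is $L^j$. (The $6n$
repeaters are needed only for the bound on the bandwidth.)
\item A chain of two repeaters, of kinds $\kappa_2$ and $\kappa_1$, goes from
$\neg L^j$. Its last node is $F^{j-1}$.
\end{itemize}
The main inputs link all nodes of the clock into one directed cycle, and
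exactly three of the main inputs are negated. So the number of pending clock
nodes is always odd. We call the clock \bfe{regular} if this number is one.
When the pending node of a regular clock moves, its successor becomes the
only pending node. So the clock stays regular and its nodes move in cyclic
order. In particular the literals $F^j$ and $L^j$ move in the order
\begin{equation}\label{eq:clock}
\dots,\quad F^j\text{ falls},\quad L^j\text{ falls},\quad
F^{j-1}\text{ rises},\quad L^{j-1}\text{ rises},\quad
F^{j+1}\text{ falls},\quad\dots
\end{equation}
After each move of $F^j$ the nodes of the checking chain of stage $j$ move
one after another in the same direction as $F^j$.

\subsection{Runs of the open network}

Call a joint strategy of $\onet_x$ \bfe{initial} if all tests are clear, the
clock is regular, and its pending node is $F^1$, which is true. Then $F^0$
and $L^0$ are false, while $F^1,L^1,F^2,L^2$ are true.

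A stage is \bfe{idle} when its literals $F$ and $L$ are both true. In a run
from an initial joint strategy, a \bfe{round} of a stage is a maximal
interval in which this stage is not idle. We number the rounds of all stages
$0,1,2,\dots$ in the order in which they begin. Round $0$ is in progress at
the start of the run. Every other round begins with a fall of $F$, and a
round can end only by a rise of $L$. By \eqref{eq:clock}, round $k$ belongs
to stage $k\bmod3$, and round $k+2$ can begin only after round $k$ has ended.
Consequently
\begin{equation}\label{eq:overlap}
\text{during round $k$, stage $(k-1)\bmod 3$ is either idle or in round
$k-1$.}
\end{equation}

The first lemma shows that no order of moves can corrupt the simulation.

\begin{lemma}\label{lem:sound}
Consider a run of $\onet_x$ from an initial joint strategy.
\begin{enumerate}[(i)]
\item All tests of an idle stage are clear.
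\item For each round $k$ there is $m\le k$ with the following property: if a
literal $X_{i,\sigma}$ of stage $k\bmod3$ is true at some moment of round
$k$, then $\sigma=x^m_i$.
\end{enumerate}
In particular, if $x$ is not accepted, then $A$ is never true.
\end{lemma}
\begin{proof}
(i) Fix a stage and a maximal interval $J$ in which its literal $F$ is true.
Suppose first that $J$ begins with a rise of $F$. At that moment the nodes of
the checking chain are false, and they subsequently rise in order. We show by
induction on $l$ that $y_l$ is false from the rise of the $l$th gate of this
chain until the end of $J$. When the gate rises, its side input $\neg y_l$ is
true. In the rest of $J$ the literal $\neg F$ is false, and so are
$y_1,\dots,y_{l-1}$ by the induction hypothesis. By \eqref{eq:order}, $y_l$
cannot rise. Within $J$ the stage is idle only after $L$ has risen, hence
after all $M$ gates have risen, and then all its tests are clear.

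Otherwise $J$ begins at the start of the run. Then all $y_l$ are false at the
beginning of $J$, and by \eqref{eq:order} they stay false throughout $J$.

(ii) By (i) and the definition of an initial joint strategy, each round
begins with all tests of its stage clear. So Property~\ref{pr:test}(i) and
Lemma~\ref{lem:or}(i) can be applied within the round.

We claim that in each round at least one of $R_0$ and $K_0$ stays false. In
round $0$ the literal $L$ is false throughout, so $K_0$ stays false. In any
other round $L$ is true at first, and once it has fallen it is false for the
rest of the round. The gate $e$ cannot rise during the round, because the
stage is not idle, and it can fall only when $L$ is false. If $e$ is false at
the beginning of the round, it stays false, and so does $R_0$. If $e$ is true
at the beginning, then within the round no moment at which $\neg e$ is true
is followed by a moment at which $L$ is true. So $K_0$ stays false. This
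proves the claim. It follows that all $R_i$ stay false or all $K_i$ stay
false, and in both cases all $D_i$ stay false.

We now use induction on $k$. If $X_{i,\sigma}$ is true at some moment of
round $k$, then by repeated use of Lemma~\ref{lem:or}(i) some member of its
original list is true at some moment of this round. There are two cases.
\begin{itemize}
\item All $K_i$ stay false. This includes the case $k=0$. Then all
$T_{i,\tau}$ stay false, so the member is $R_i$ and $\sigma=x_i$. We take
$m=0$.
\item Otherwise $k\ge1$ and all $R_i$ stay false. Let $m'\le k-1$ be the
number obtained for round $k-1$. The member is some $T_{i,\tau}$ with
$\delta(\tau)=\sigma$. Each primed literal of this test is true at some
moment of round $k$. By (i) and \eqref{eq:overlap} these moments lie in round
$k-1$. Hence $\tau=(x^{m'}_{i-1},x^{m'}_i,x^{m'}_{i+1})$ and
$\sigma=x^{m'+1}_i$. We take $m=m'+1$. \qedhere
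\end{itemize}
\end{proof}

The second lemma shows that the simulation can be started from anywhere.

\begin{lemma}\label{lem:complete}
If $x$ is accepted, then from every joint strategy of $\onet_x$ some run
leads to a joint strategy in which $A$ is true.
\end{lemma}
\begin{proof}
First clear all tests. The side inputs of all clock gates are now true, so
every pending clock node can be moved. Fix a clock node and visit the others
in cyclic order, beginning with its successor and moving each one that is
pending when visited. Afterwards only the fixed node can be pending, so the
clock is regular. Advance the clock further, and for each $j$ lower $e^j$, if
it is true, at a moment when $L^j$ is false. Now all three gates $e^j$ are
false.

Let $m$ be the acceptance time of $x$ and let $j\equiv-m\pmod3$. We show that
for $k=0,\dots,m$ we can reach a joint strategy in which
\begin{itemize}
\item the clock is regular and its last move was a fall of $F^{j+k}$,
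\item in stage $j+k$ the literal $X_{i,x^k_i}$ is true for every $i$,
\item in the other two stages all tests are clear and $e$ is false.
\end{itemize}
For $k=m$ the literal $A$ is then true.

For $k=0$, advance the clock until $F^j$ is about to fall. Stage $j$ is idle,
so we can raise $e^j$. Then lower $F^j$. In stage $j$ fire $E_0,\dots,E_n$
and $R_0,\dots,R_n$, and make each $X_{i,x_i}$ true by repeated use of
Lemma~\ref{lem:or}(ii).

To pass from $k$ to $k+1$, advance the clock until $F^{j+k+1}$ has fallen. By
\eqref{eq:clock} the only clock gates that have to rise on the way belong to
the checking chain of stage $j+k-1$. The tests of that stage are clear, so
this is possible. Now $L^{j+k}$ is false, and we lower $e^{j+k}$ if it is
true. In stage $j+k+1$ the literals $\neg F$, $\neg e$ and $L$ are true, so
we can fire there $E_0,\dots,E_n$ and $K_0,\dots,K_n$. The tests of stage
$j+k$ have not been touched. So for each $i$ we can fire $T_{i,\tau}$ with
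$\tau=(x^k_{i-1},x^k_i,x^k_{i+1})$, and then make $X_{i,x^{k+1}_i}$ true by
Lemma~\ref{lem:or}(ii). Finally, clear all tests of stage $j+k$.
\end{proof}

\subsection{The plain network}\label{sub:close}

We divide the nodes of $\onet_x$ into \bfe{columns} $0,\dots,n$.
\begin{itemize}
\item Column $0$ contains, for all three stages, the gate $e$, the tests
$E_0,R_0,K_0$ and the two-repeater chain that ends in $F$.
\item For $i\ge1$, column $i$ contains the tests and disjunctions added for
the index $i$ in all three stages.
\item The clock gate with side input $\neg y_l$, together with the at most
three repeaters directly before it in the checking chain, lies in the column
of $y_l$. The at most three repeaters after the last gate lie in column $n$.
The final $6n$ repeaters lie, in groups of six, in the columns
$n,n-1,\dots,1$.
\item Each free node lies in the column of the node whose neighbour it is.
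\end{itemize}
The size of each column is bounded by a constant that depends only on the
automaton, and each edge joins nodes in equal or adjacent columns. Because of
the groups of six repeaters, each of the columns $1,\dots,n$ contains free
nodes with each of the product sets $\{a,c\}$, $\{b,c\}$ and $\{a,b\}$.

We obtain the network $\snet_x$ from $\onet_x$ in three steps.
\begin{enumerate}
\item Add to column $0$ a literal $z$ of kind $(c,b)$ whose only neighbour is
$A$. Since $A$ has kind $(a,b)$, Property~\ref{pr:rule} shows that a false
$z$ can rise iff $A$ is true, and that $z$ can never fall.
\item Add to column $0$ the oscillator of Example~\ref{ex:osc}, controlled by
$z$.
\item The nodes $o_1,o_2,o_3$ have the product sets $\{a,c\}$, $\{b,c\}$,
$\{a,b\}$. For each of them add a directed path that starts at this node and
visits all free nodes with the same product set, in the order of their
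columns.
\end{enumerate}
All weights and thresholds are $\frac12$, so $\snet_x$ is plain. We keep the
name `free' for the nodes visited in step~3. Each of them now has one
neighbour, with the same product set, and can move iff it differs from that
neighbour. The other nodes of $\onet_x$ keep their neighbours. Hence every
improvement path of $\game(\snet_x)$ induces a run of $\onet_x$, obtained by
ignoring $z$ and the oscillator.

\begin{lemma}\label{lem:inf}
In every infinite improvement path of $\game(\snet_x)$ each node of the
oscillator moves infinitely often. In particular, every improvement path that
starts with $z$ true is finite.
\end{lemma}
\begin{proof}
Let $I\neq\emptyset$ be the set of nodes that move infinitely often. Each
node in $I$ has a neighbour in $I$, because it can improve its payoff only
finitely often while its neighbours stand still. By Property~\ref{pr:gates},
$I$ contains the main input of every gate in $I$ and both inputs of every
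C-element in $I$. The main inputs link the oscillator into a cycle, so $I$
contains either all its nodes or none.

Suppose it contains none. Following the three paths we see that no free node
is in $I$. Hence no repeater is in $I$. Following the main inputs, no node of
a test is in $I$, and no node of the clock is in $I$, since the clock
contains a repeater. Then the gates $e^j$, the inner nodes $u_1,u_2$, the
inner nodes $v$ and the node $z$ are successively seen to have no neighbour
in $I$. So $I=\emptyset$, a contradiction.

If $z$ is true, it stays true and $g$ cannot rise. Then $g$ moves at most
once, so the path is finite.
\end{proof}

Let $s^0$ be a joint strategy of $\snet_x$ that is initial on $\onet_x$ and
in which $z$ and all nodes of the oscillator are false.

\begin{lemma}\label{lem:red}
\mbox{}
\begin{enumerate}[(i)]
\item On every finite improvement path that starts at $s^0$ the literal $A$
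is true at some moment. So if $x$ is not accepted, there is no such path.
\item If $x$ is accepted, then $\game(\snet_x)$ is weakly acyclic.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $A$ stays false, then so does $z$. By Example~\ref{ex:osc} some node
of the oscillator can then move at every moment, so no Nash equilibrium is
reached. The second statement follows from Lemma~\ref{lem:sound}.

(ii) Suppose that no finite improvement path starts at a joint strategy $s$.
Let $U$ be the set of joint strategies reachable from $s$ by moves. Every
improvement path that starts in $U$ is infinite. By Lemma~\ref{lem:inf}, $z$
is false throughout $U$.

In each $s'\in U$ some node of the oscillator can move. To see this, take any
improvement path from $s'$. By Lemma~\ref{lem:inf} it contains a move of an
oscillator node. The neighbours of this node belong to the oscillator or
equal $z$. None of them has changed before the first such move, so that move
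is already possible in $s'$.

Hence from each element of $U$ we can go on forever moving only nodes of the
oscillator. By Lemma~\ref{lem:inf} each of $o_1,o_2,o_3$ then alternates
between its two products. It follows that we can give the free nodes any
prescribed products while moving only them and the oscillator. Indeed, treat
the three paths one at a time, and the nodes of each path from the last to
the first. To set a node, advance the oscillator until the start of the path
plays the required product, and copy this product along the path up to the
node. This does not disturb the nodes that were set earlier.

So every finite run of $\onet_x$ from the restriction of $s$ can be
reproduced by moves in $\game(\snet_x)$. By Lemma~\ref{lem:complete}, $A$ is
true in some element of $U$. There $z$ can rise, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A joint strategy takes polynomial space, and moves can be recognized in
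polynomial time. So a path to a Nash equilibrium can be guessed step by step,
and problem (ii) is in PSPACE by Savitch's theorem (see \cite{Pap94}).
Solving it for all joint strategies in turn shows that problem (i) is in
PSPACE as well.

For the lower bound fix an automaton whose set of accepted inputs is
PSPACE-hard. The plain network $\snet_x$ and the joint strategy $s^0$ can be
computed from $x$ in polynomial time. By Lemma~\ref{lem:red}, $x$ is accepted
iff $\game(\snet_x)$ is weakly acyclic iff a finite improvement path starts
at $s^0$. It remains to verify the additional restrictions.

The game has a Nash equilibrium by the second statement of
Lemma~\ref{lem:inf}.

Each column of $\snet_x$ has at most $C$ nodes, for a constant $C$ that
depends only on the automaton. The three added paths skip no column, and $A$
lies in column $1$. So each edge still joins nodes in equal or adjacent
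columns. Numbering the nodes column by column shows that the bandwidth is at
most $B:=2C$.

Finally, the oscillator is strongly connected. From it we reach all free
nodes, from these all nodes of the tests and of the clock, and from those the
inner nodes, the gates $e^j$ and $z$. Conversely, from each free node, inner
node and gate $e^j$ we reach a node of a test or of the clock, and each node
of a test has an edge to the clock. The clock is a cycle through $F^0$, and
from $F^0$ a path leads through the tests $R_0$, $R_1$ and $D_1$ of stage $0$
to $A$, $z$ and $g$. So the underlying graph is strongly connected.
\end{proof}

\section{Consequences}

\subsection{Numbers of products and neighbours}

We call the thresholds of a network \bfe{product-independent} if
$\theta(i,t)$ does not depend on $t$. For such networks, and in particular
for those with equal thresholds, the numbers three and two in
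Theorem~\ref{thm:main} are optimal.

\begin{theorem}\label{thm:class}
Fix $k,d\ge1$ and consider the networks with product-independent thresholds,
at most $k$ products and at most $d$ neighbours per node. If $k\le2$ or
$d=1$, then all their games are weakly acyclic. Otherwise deciding weak
acyclicity for these networks is PSPACE-complete.
\end{theorem}
\begin{proof}
The second statement follows from Theorem~\ref{thm:main}. The first is in
essence due to Apt, Simon and Wojtczak \cite[Theorems~3, 18 and~24]{ASW22},
and we include a short argument for completeness.

Suppose the products are $a$ and $b$. Perform moves to $a$ as long as
possible, and then moves to $b$ as long as possible. A move to $b$ never
makes a switch to $a$ profitable, so we end in a Nash equilibrium.

Suppose that $d=1$ and delete the edges of weight $0$, which does not affect
the moves. A move now consists of copying an available product from the
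unique neighbour. Consider a cycle. If one of its nodes plays a product that
is available to all of them, copy this product round the cycle. Otherwise
each product $t$ played on the cycle is unavailable to some node of it. By
induction along the cycle, starting at that node, each node eventually either
always plays $t$ or never does. So only finitely many moves are possible on
the cycle. In both cases we reach a joint strategy in which no node of the
cycle can move. After treating all cycles, let each remaining node choose a
best response, taking each node after its neighbour.
\end{proof}

\subsection{Long improvement paths}

In the weakly acyclic classes identified in \cite{ASW22} a Nash equilibrium
can be reached in polynomially many moves. This fails for weakly acyclic
social network games in general, without any complexity-theoretic assumption.

\begin{theorem}\label{thm:long}
There are constants $\varepsilon>0$ and $B'$, and arbitrarily large plain
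networks with a strongly connected underlying graph of bandwidth at most
$B'$, with the following property. The game is weakly acyclic, but from some
joint strategy every finite improvement path has at least
$2^{\varepsilon|V|}$ moves.
\end{theorem}
\begin{proof}
The construction and the analysis in Section~\ref{sec:wa} apply to any fixed
automaton. Take one that simulates a Turing machine which counts in binary on
its tape and accepts on overflow. For each large $n$ it has an accepted input
$x$ of length $n$ with acceptance time $m\ge2^{n/2}$. The network $\snet_x$
has $\Theta(n)$ nodes, and its game is weakly acyclic by
Lemma~\ref{lem:red}(ii). By Lemma~\ref{lem:red}(i), on each finite
improvement path from $s^0$ the literal $A$ becomes true. By
Lemma~\ref{lem:sound} this happens in a round $k\ge m$. Each of the rounds
$1,\dots,k$ begins with a different move, so the path has at least $2^{n/2}$
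moves.
\end{proof}

This is optimal up to the value of $\varepsilon$, since a plain network has
at most $3^{|V|}$ joint strategies.

\subsection{Related games}

In a \bfe{coordination game} on an unweighted directed graph without bonuses
\cite{ASW22}, each node chooses a colour from its own set, and its payoff is
the number of its neighbours with the same colour. A social network game with
\bfe{optional product selection} \cite{SA15} differs from $\game(\snet)$ in
that each player has one more strategy, abstention, which yields the payoff
$0$.

\begin{corollary}\label{cor:other}
Deciding weak acyclicity is PSPACE-complete
\begin{enumerate}[(i)]
\item for coordination games on unweighted directed graphs without bonuses,
even with three colours, at most two neighbours per node and bounded
bandwidth,
\item for social network games with optional product selection, even with
three products, at most five neighbours per node, equal weights and equal
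thresholds.
\end{enumerate}
\end{corollary}
\begin{proof}
Membership in PSPACE is shown as before. For (i), the coordination game with
the graph and the product sets of a plain network has the payoffs $2p_i+1$,
so it has the same moves.

For (ii), take a plain network $\snet$. Add three source nodes with the
product sets $\{a\}$, $\{b\}$ and $\{c\}$, each with an edge to every old
node. Set all weights to $\frac15$ and all thresholds to $\frac1{10}$. From
any joint strategy the abstaining source nodes can move to their products.
After that each available product gives each old node a payoff of at least
$\frac1{10}$, so the other abstaining nodes can move to a product, too. Once
nobody abstains, the possible moves are exactly those of $\game(\snet)$.
Hence the new game is weakly acyclic iff $\game(\snet)$ is.
\end{proof}

\section{Conclusions}

We showed that weak acyclicity of social network games, proved co-NP hard in
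\cite{AS13}, is PSPACE-complete. The hardness does not come from the weights,
from the thresholds or from the existence of equilibria. The games in our
reduction always have a Nash equilibrium, and one can be computed in
polynomial time by dynamic programming over the columns. Nevertheless it is
PSPACE-hard to tell whether the players can reach one by themselves.

Our classification assumes product-independent thresholds. The argument for
two products does not use this assumption. So for arbitrary thresholds the
only remaining case is that of at least three products and one neighbour per
node, which amounts to simple cycles. There the existence of a Nash
equilibrium can be decided in polynomial time \cite{AS13}, and we leave the
complexity of weak acyclicity open. We also made no attempt to minimize the
constant $B$, and we do not know whether Theorem~\ref{thm:main} holds for
planar graphs.

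\end{document}
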